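# A Convergence Criterion for a One-Dimensional Self-Adaptive Evolution Strategy with as Few as Three Offspring

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the self-adaptive $(1,\lambda)$ evolution strategy of DeLaurentis, Ferguson and Hart. Each offspring multiplies the step length by $\gamma$, $1$ or $1/\gamma$, with probabilities $\nu_1,\nu_2,\nu_3$, and then steps left or right. Their convergence theorem needs an unspecified, sufficiently large $\lambda$ and gives no rate. Let $1/2\le\gamma<1$, $\lambda\ge3$ and $\nu_1\ge\min\{\nu_3,3/\lambda\}$. We prove that, on any symmetric unimodal function of one variable, the algorithm converges almost surely to the optimum if and only if the logarithm of the step length has nonnegative drift on linear functions. Convergence is linear if and only if this drift is positive. For $\nu_1=\nu_3$, three offspring are necessary and sufficient for linear convergence, and we determine the rate up to absolute constants. The criterion also holds without symmetry when $\nu_3\le\nu_1$ and step-length mutations are sufficiently small or sufficiently rare.

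## 1 INTRODUCTION

A self-adaptive evolution strategy (ES) has no rule that tells it when to lengthen or shorten its steps. Every offspring carries a mutated step length, which survives if the point it produced is selected. In a $(1,\lambda)$-ES the parent is always discarded, so both the objective value and the step length can move in the wrong direction. With few offspring this happens often, and a convergence proof must account for these moves.

DeLaurentis, Ferguson and Hart [4] introduced a version of this ES with only six possible offspring. The step length is multiplied by $\gamma$, $1$ or $1/\gamma$ with probabilities $\nu_1,\nu_2,\nu_3$, and the step is taken in a random direction. Define

$$\rho=\underbrace{1-\Big(1-\frac{\nu_3}2\Big)^\lambda+\Big(\frac{\nu_3}2\Big)^\lambda}_{\pi_+}-\underbrace{\Big[\Big(\frac{1+\nu_1}2\Big)^\lambda-\Big(\frac{1-\nu_1}2\Big)^\lambda\Big]}_{\pi_-}.$$

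Their main theorem asserts almost sure convergence on symmetric unimodal functions of one variable, provided that $1/2<\gamma<1$, $\rho\ge0$ and $\lambda\ge\lambda_1$ for some unspecified $\lambda_1$. They point out that only $\lambda\le5$ is of practical interest, because six evaluations suffice to try every possible offspring.

In this paper we give a necessary and sufficient condition that reaches these small populations. For the same functions, let $1/2\le\gamma<1$, $\lambda\ge3$ and $\nu_1\ge\min\{\nu_3,3/\lambda\}$. Theorem 1 shows that, almost surely:

- if $\rho>0$, the ES converges linearly to the optimum, at rate at least $\rho\ln(1/\gamma)/250$;
- if $\rho=0$, it converges to the optimum, but not linearly;
- if $\rho<0$, it converges to a point that is not optimal.

Thus one may take $\lambda_1=\lceil3/\nu_1\rceil$ in general, and $\lambda_1=3$ whenever $\nu_3\le\nu_1$.

Section 4 shows that the order $1/\nu_1$ cannot be improved in general, and that two offspring cannot give linear convergence when $\nu_3\le\nu_1$. It also determines the progress rate, a question left open in [4], up to absolute constants when $\nu_1=\nu_3$. Section 5 removes the symmetry assumption when $\nu_3\le\nu_1$ and either $1-\gamma$ or $\nu_1$ is small enough.

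## 2 BACKGROUND

Beyer [3] analyzed the progress rate of the self-adaptive $(1,\lambda)$-ES through an approximate dynamical model. The exact approach of [4] was carried over to one-dimensional unimodal problems by Hart, DeLaurentis and Ferguson [9], and to a related ES for separable problems by Hart and DeLaurentis [8]. To our knowledge, these extensions also give only sufficient conditions, for large enough $\lambda$. Semenov and Terkel [10] studied exponential convergence of a self-adaptive algorithm with a stochastic Lyapunov function, checking the required inequalities by simulation.

Auger [2] gave conditions under which the self-adaptive $(1,\lambda)$-ES with continuous mutations behaves log-linearly on the one-dimensional sphere. That theorem does not decide between convergence and divergence. Hansen [7] identified the drift of the logarithmic step length on linear functions as a key quantity. For other step-length rules, Touré, Auger and Hansen [11] showed that positivity of this drift implies log-linear behavior, again without the sign of the rate. Gissler [5] recently established the sign on quadratic functions for an explicit rule with a small learning rate and large damping. These Markov chain arguments rely on irreducibility properties obtained from mutation densities, which the discrete ES lacks.

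The main difficulty for us is the sign of the rate when $\lambda$ is small and the mutations are not. From [4] we take the idea of a potential that adds the distance to the optimum to a multiple of the step length. Correcting a logarithmic potential according to the ratio of these two quantities is familiar from the drift analysis of the $(1+1)$-ES [1]. Otherwise we use only standard facts about martingales and random walks [6].

## 3 ANALYSIS OF THE DISCRETE ES

### 3.1 OVERVIEW

Throughout, $1/2\le\gamma<1$, and $\nu_1,\nu_2,\nu_3$ are positive with sum one.

**Algorithm A** [4]. Start from any $X_0\in\mathbf R$ and $\Sigma_0>0$. For $t=0,1,\dots$:

1. For $i=1,\dots,\lambda$, independently draw $D^i\in\{\gamma,1,1/\gamma\}$ with probabilities $\nu_1,\nu_2,\nu_3$, and a uniform sign $B^i$.
2. Let $j$ minimize $f(X_t+\Sigma_tD^jB^j)$, with any rule for ties.
3. Set $X_{t+1}=X_t+\Sigma_tD^jB^j$ and $\Sigma_{t+1}=\Sigma_tD^j$.

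We write $E_t$ for expectation given the history up to time $t$. Convergence is *linear* if $\limsup t^{-1}\ln(|X_t|+\Sigma_t)<0$ almost surely. Since $\Sigma_t=|X_t-X_{t-1}|$, omitting $\Sigma_t$ gives the same notion.

We call $f$ *unimodal* if it is strictly decreasing on $(-\infty,0]$ and strictly increasing on $[0,\infty)$. Continuity is not required.

**Assumption 1** *The function $f$ is unimodal and $f(x)=f(-x)$.*

**Assumption 2** *$\lambda\ge3$ and $\nu_1\ge\min\{\nu_3,3/\lambda\}$.*

Put
$$u=1/\gamma,\quad \epsilon=\ln u,\quad a=\nu_3/2,\quad b=\nu_1/2,\quad p=2^{-\lambda},\quad z_t=|X_t|/\Sigma_t .$$
An offspring makes an inward move $I_d$, toward the origin, or an outward move $O_d$. Here $d=u^J$ with $J\in\{-1,0,1\}$. At the origin the two directions are labeled arbitrarily. With $s=1$ for inward and $s=-1$ for outward moves, a move takes $z$ to
$$z'=|z/d-s|.$$

The function $f$ ranks the six moves. If a move has sampling probability $v$, and the moves ahead of it have total probability $r$, then it is selected with probability $(1-r)^\lambda-(1-r-v)^\lambda$. This gives an *exchange rule*: if a move is swapped with its immediate predecessor, probability passes from the predecessor to that move, and nothing else changes.

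On a unimodal function a tie involves only two moves, and their selection probabilities lie between those for the two orders. The law of the selected move is therefore a mixture of laws given by strict rankings compatible with $f$. It suffices to check one-step inequalities for these rankings.

Three rankings will serve as references. Let
$$\beta=1-(1-a)^\lambda,\qquad q=(\tfrac12+a)^\lambda-p,\qquad y=(\tfrac12+a+b)^\lambda-(\tfrac12+a)^\lambda,$$
$$o_-=p-(\tfrac12-b)^\lambda,\qquad o_+=a^\lambda .$$

| Ranking | Order, best first | $P(J=1)$ | $P(J=-1)$ | $EJ$ |
|---|---|---|---|---|
| $R_{\rm lin}$ | $I_u,I_1,I_\gamma,O_\gamma,O_1,O_u$ | $\pi_+=\beta+o_+$ | $\pi_-$ | $\rho$ |
| $R_1$ | $I_1,I_\gamma,I_u,O_\gamma,O_1,O_u$ | $q+o_+$ | $y+o_-$ | $-\rho_1$ |
| $R_0$ | $I_\gamma,I_1,I_u,O_\gamma,O_1,O_u$ | $q+o_+$ | $1-(1-b)^\lambda+o_-$ | $-\rho_0$ |

The last column defines $\rho_0$ and $\rho_1$. Each of these rankings selects an outward move with probability $p$. It selects $O_\gamma$ with probability $o_-$ and $O_u$ with probability $o_+$. When $z>u$, every unimodal function induces $R_{\rm lin}$, as a linear function would. Thus $\epsilon\rho$ is the drift of $\ln\Sigma_t$ on linear functions.

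The potential in [4] is $|X_t|+W_\gamma\Sigma_t$ with $W_\gamma=(3\gamma+1)/(4-4\gamma)$. We do not use the super-martingale property stated for it there, which fails as printed for large $\lambda$. Indeed, from $\Sigma_t=1$ and $X_t$ just above $(1+u)/2$, the best move raises that potential by nearly $(1-\gamma)/(4\gamma)$.

Our weight depends on how often an expansion is selected, and our potential is flattened near the optimum. Define
$$W=1+\frac1{(u-1)\beta},\qquad K=W-1+\gamma,\qquad \bar z=\frac{1+\gamma}2,$$
$$\phi(z)=\begin{cases}K,&0\le z<\bar z,\\ K+\frac14,&\bar z\le z\le1,\\ W+z,&z>1.\end{cases}$$
We study
$$\Phi_t=\Sigma_t\,\phi(z_t)\qquad\text{and}\qquad U_t=\ln\Phi_t+\kappa\ln\phi(z_t),\qquad \kappa=\tfrac1{250}.$$
On $[\bar z,1]$ selection does little to contract the step length. The extra $1/4$ there pays for outward moves.

Note that $W\ge2$, $K\ge3/2$, $(u-1)W\ge u$ and $uK=W+1/\beta\ge W+1$. Also $\epsilon K=\epsilon\gamma+\epsilon/((u-1)\beta)$. Since $1-\epsilon/2\le\epsilon/(u-1)\le1$, $\epsilon/2\le\epsilon\gamma\le1/e$ and $\epsilon<0.7$, we obtain
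$$1\le0.35+0.65/\beta\le\epsilon K\le1.4/\beta. \tag{1}$$

### 3.2 ANALYSIS

We first bound the one-step change of the potential, and then turn these bounds into limit statements. The first lemma collects everything that is needed from Assumption 2.

**Lemma 1** *Under Assumption 2:*

*(a) $o_-\ge2o_+$, $\ y\ge q$, $\ q+5p\le1$, and $\pi_-/2\ge2p\beta+o_+$;*

*(b) $\epsilon K\rho_0\ge\frac14+\frac74p+\frac1{40}$;*

*(c) $N:=\epsilon K\rho_1-\frac y4-o_--\frac52p+\frac14\ge\frac1{40}$.*

**Proof.** At least one of two cases holds. In case I, $a\le b$, and hence $a<1/4$. In case II, $\lambda b\ge3/2$, and hence
$$\lambda\ge4,\qquad (\tfrac12+a)^\lambda\le(1-b)^\lambda\le e^{-3/2},\qquad \nu_3^\lambda\le(1-\nu_1)^\lambda\le e^{-3}.$$

(a) The first inequality says that $1-(1-\nu_1)^\lambda\ge2\nu_3^\lambda$. In case I it follows from $\nu_1\ge\nu_3\ge2\nu_3^\lambda$, and in case II it is immediate. The second follows from convexity in case I, and from $y\ge\lambda b(\frac12+a)^{\lambda-1}$ in case II. The third holds because $q+p=(\frac12+a)^\lambda\le27/64$ and $4p\le1/2$.

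For the fourth, the binomial theorem gives $\pi_-/2\ge p(2\lambda b+8b^3)$. In case I we have $\beta\le\lambda b$ and $o_+=p(2a)^\lambda\le8pb^3$. In case II we have $\pi_-/2\ge3p\ge2p\beta+o_+$.

(b) For $\lambda\ge4$ the right side is less than $0.39$. In case II, $\epsilon K\rho_0\ge\rho_0\ge1-2e^{-3/2}>0.55$.

In case I, write $q=\int_0^a\lambda(\frac12+v)^{\lambda-1}dv$ and $\beta=\int_0^a\lambda(1-v)^{\lambda-1}dv$. The ratio of the integrands increases with $v$, so $q/\beta$ is at most its value at $a=1/4$:
$$\frac q\beta\le\frac{3^\lambda-2^\lambda}{4^\lambda-3^\lambda}\le\frac{13}{35}\qquad(\lambda\ge4). \tag{2}$$
Hence for $\lambda\ge4$ we have $\rho_0\ge\beta-q\ge\frac{22}{35}\beta$, and (1) gives $\epsilon K\rho_0>0.40$.

For $\lambda=3$ we are in case I, and the right side of (b) is less than $1/2$. Here $\beta=a(3-3a+a^2)$, so $\frac{37}{16}a\le\beta\le\frac{37}{64}$. Since $\rho_0$ increases with $b$, its value at $b=a$ gives
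$$\rho_0\ge\beta-3a^2-a^3\ge\beta(1-0.61\beta).$$
By (1), $\epsilon K\rho_0\ge(1-0.61\beta)(0.65+0.35\beta)>0.55$.

(c) Let $\lambda\ge4$. In both cases $q+p\le81/256$ and $o_+\le1/256$. By (a), $\rho_1=y-q+o_--o_+\ge0$. Using $\epsilon K\ge1$ and then $y\ge q$,
$$N\ge\tfrac34y-q-o_+-\tfrac52p+\tfrac14\ge\tfrac14-\tfrac14(q+p)-o_+-\tfrac94p\ge\tfrac{27}{1024}>\tfrac1{40}.$$

Let $\lambda=3$. Both $y$ and $o_-$ increase with $b$, while $\epsilon K\ge1$ does not depend on $b$. So $N$ increases with $b$, and we may take $b=a$. Then
$$\rho_1=\tfrac34a(1+2a+8a^2),\qquad \tfrac y4+o_-+\tfrac52p-\tfrac14=\tfrac1{16}+\tfrac{15}{16}a-\tfrac38a^2+\tfrac{11}4a^3 .$$
Since $\beta\le3a/(1+a)$, (1) gives $\epsilon K\ge(0.65+1.7a)/(3a)$. Thus $\epsilon K\rho_1\ge0.1625+0.75a+2.15a^2$. For $a\le1/4$ it follows that $N\ge0.1-\frac3{16}a>\frac1{40}$. ∎

The next two lemmas treat states far from the optimum and near it.

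**Lemma 2** *Let Assumptions 1 and 2 hold. If $z_t>1$, then $E_t\Phi_{t+1}\le\Phi_t$ and $E_tU_{t+1}\le U_t-\kappa\epsilon\rho$. Moreover, there is $\delta>0$ such that $E_t\ln(\Phi_{t+1}/\Phi_t)\le-\delta$ whenever $1<z_t\le u$.*

**Proof.** Write $z=z_t$. We claim that every move satisfies
$$d\,\phi(z')\le Y:=z+(W-s)d .$$
If $z/d-s\ge0$, this follows from $\phi(z')\le W+z'$. Otherwise the move is $I_u$ and $z'<1-\gamma<\bar z$. Then $\phi(z')=K\le W-z'$, which is again the claim.

Under $R_{\rm lin}$ we have $Ed=1+(u-1)(\pi_+-\gamma\pi_-)$. Also $E[d\,;\,s=-1]\le p$, because $o_-\ge2o_+\ge uo_+$. The last inequality of Lemma 1(a) now gives
$$EY=z+(W-1)Ed+2E[d\,;\,s=-1]\le z+W-1+\frac{\beta+o_+-\pi_-/2}{\beta}+2p\le z+W .$$
Since $Y$ is not constant, Jensen's inequality gives $E\ln(Y/(z+W))<0$. By continuity this quantity is at most some $-\delta<0$ on $1\le z\le u$. Furthermore,
$$U_{t+1}-U_t\le G:=(1+\kappa)\ln\frac Y{z+W}-\kappa\ln d,$$
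and $EG\le-\kappa\epsilon\rho$ under $R_{\rm lin}$.

If $z>(1+u)/2$, the ranking is $R_{\rm lin}$ and we are done. If $1<z\le(1+u)/2$, the ranking differs from $R_{\rm lin}$ only in the order of the inward moves. On these moves $Y$ and $\ln Y$ increase with $d$. So does $G$, because $(W-1)d\ge1/2\ge\kappa z$. By the exchange rule, the three expectations are no larger than under $R_{\rm lin}$. ∎

**Lemma 3** *Let Assumptions 1 and 2 hold. If $z_t\le1$, then*
$$E_t\ln(\Phi_{t+1}/\Phi_t)\le-\frac1{50K}\qquad\text{and}\qquad E_tU_{t+1}\le U_t-\kappa\epsilon\rho .$$

**Proof.** Write $z=z_t$ and $\psi=\phi-K$. Since $u\le2$, an inward move gives $z'\le1$ and $\psi(z')\le1/4$. An outward move gives
$$\psi(z')\le2-\gamma+z/d. \tag{3}$$

*Case 1: $z<\bar z$.* In each direction the moves are ranked in the order $\gamma,1,u$. We first reduce to $R_0$. Suppose that $O_d$ is ranked ahead of $I_{d'}$, which forces $2z\le d'-d$. We claim that
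$$d\,\phi(1+z/d)\le d'\phi(1-z/d'). \tag{4}$$
The left side is at most $d\,[W+(1+d'/d)/2]$. There are three possibilities.

- If $d'=d$, then $z=0$ and (4) is an equality.
- If $d'=ud$, then $1-z/d'\in[\bar z,1]$. The right side is $du(K+\frac14)\ge d(W+1+\frac u4)$, which suffices since $u\le2$.
- If $d'=u^2d$, the right side is at least $du^2K\ge d(W+2u)$, which suffices since $4u\ge1+u^2$.

By (4) and the exchange rule, bringing all inward moves to the front cannot decrease $E_t\ln\Phi_{t+1}$. Hence
$$E_t\ln(\Phi_{t+1}/\Phi_t)\le-\epsilon\rho_0+E\psi(z')/K,$$
where the last expectation is taken under $R_0$.

If $z\le(1-\gamma)/2$, the bound in (3) is at most $2$. Then $E\psi(z')\le\frac14(1-p)+2p=\frac14+\frac74p$.

If $(1-\gamma)/2<z<\bar z$, the bound in (3) is at most $3$, and both $I_\gamma$ and $I_1$ give $z'<\bar z$. Then $E\psi(z')\le\frac q4+3p\le\frac14+\frac74p$ by Lemma 1(a).

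In either event, Lemma 1(b) bounds the drift by $-1/(40K)$.

*Case 2: $\bar z\le z\le1$.* Since $\bar z\ge(u-\gamma)/2$, the ranking is $R_1$ for $z>\bar z$. At $z=\bar z$, the move $I_\gamma$ ties with $I_1$ and yields the smaller potential, namely $\gamma K\Sigma_t$ against $K\Sigma_t$. If also $u=2$, then $O_\gamma$ ties with $I_u$, and the proof of (4) shows that $O_\gamma$ yields no larger a potential. So by the exchange rule it suffices to consider $R_1$.

The moves $I_1$ and $I_u$ give $z'\le5/8<\bar z$. The bound in (3) is at most $5/2$ for $d\ge1$, and at most $7/2$ for $d=\gamma$. Thus $E\psi(z')\le\frac y4+\frac52p+o_-$. By concavity of the logarithm, $\rho_1\ge0$ and Lemma 1(c),
$$E_t\ln\frac{\Phi_{t+1}}{\Phi_t}\le-\epsilon\rho_1+\frac{E\psi(z')-\frac14}{K+\frac14}\le-\frac N{K+\frac14}\le-\frac1{50K}.$$

Finally, in both cases $\ln(\phi(z')/\phi(z))\le3.5/K$. Lemma 1(a) gives $\rho\le\beta$, so by (1),
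$$E_tU_{t+1}-U_t\le-\frac1{50K}+\frac{3.5\kappa}K=-\frac{1.5\kappa}K\le-\kappa\epsilon\beta\le-\kappa\epsilon\rho .\qquad∎$$

The following proposition converts such estimates into convergence. It is stated in a form that we can reuse in Section 5.

Let $J_t^*$ be the exponent that $R_{\rm lin}$ would select from the offspring of iteration $t$. These variables are independent and identically distributed, with mean $\rho$. The algorithm selects $J_{t+1}^*$ whenever $z_t>u$.

**Proposition 1** *Let $f$ be unimodal and $\rho\ge0$. Let $\Psi_t=\Sigma_t^\theta h(z_t)$, where $0<\theta\le1$ and $h(z)/(1+z)$ lies between two positive constants. Suppose that for some $\delta>0$:*

*(i) $E_t\Psi_{t+1}\le\Psi_t$ when $z_t>u$;*

*(ii) $E_t\ln(\Psi_{t+1}/\Psi_t)\le-\delta$ when $z_t\le u$.*

*Then $|X_t|+\Sigma_t\to0$ almost surely, and the convergence is linear if $\rho>0$.*

**Proof.** The ratio $(1+z')/(1+z)$ always lies in $[1/3,2]$, so $\ln\Psi_t$ has bounded increments. For a small enough $\eta\in(0,1]$, Taylor's theorem and (ii) therefore give
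$$E_t\Psi_{t+1}^\eta\le(1-\eta\delta/2)\Psi_t^\eta\qquad\text{when }z_t\le u .$$
By (i) and Jensen's inequality, $\Psi_t^\eta$ is then a nonnegative super-martingale. Almost surely it converges, and $\sum_t\Psi_t^\eta\mathbf 1\{z_t\le u\}<\infty$.

Suppose that $z_t>u$ for all large $t$. Then $\ln\Sigma_t$ eventually follows the walk with steps $\epsilon J_t^*$. This walk is nondegenerate with nonnegative mean, so it is almost surely unbounded above, which contradicts the convergence of $\Psi_t$. Hence $z_t\le u$ infinitely often, and $\Psi_t\to0$. The first claim follows because $(|X_t|+\Sigma_t)^\theta\le\Sigma_t^\theta(1+z_t)$.

Now let $\rho>0$ and $k=\delta/(2\epsilon)$. Consider
$$\ln\Psi_t+k\ln h(z_t)=(1+k)\ln\Psi_t-k\theta\ln\Sigma_t .$$
Its drift is at most $-k\theta\epsilon\rho$ when $z_t>u$, and at most $-\delta/2$ otherwise. Its increments are bounded and $h$ is bounded away from zero, so the strong law for martingales gives linear convergence. ∎

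The converse statements need neither symmetry nor Assumption 2.

**Proposition 2** *Let $f$ be unimodal and $\lambda\ge1$.*

*(a) If $\rho<0$, then $X_t$ almost surely converges to a nonzero limit.*

*(b) If $\rho=0$, then $t^{-1}\ln\Sigma_t\to0$ almost surely.*

**Proof.** Fix $C\ge1$, to be chosen below, and an integer $k>3C$. From any state, with probability $b^{\lambda k}$ all offspring in the next $k$ iterations make the move $O_\gamma$. This move maps $z$ to $uz+1$. So $z>u$ from the second of these iterations on, and $z\ge k$ at the end.

Restart the clock there and rescale so that $\Sigma_0=1$. Let
$$S_n=J_1^*+\dots+J_n^*,\qquad T=\inf\Big\{n:\sum_{i=0}^nu^{S_i}>C\Big\}.$$
Induction shows that for $n<T$,
$$\Sigma_n=u^{S_n}\le C\qquad\text{and}\qquad|X_n|\ge k-C>u\Sigma_n .$$

(a) The series $\sum_iu^{S_i}$ converges almost surely, so we can choose $C$ with $P(T=\infty)\ge1/2$. On this event $X_n$ has a nonzero limit. Thus, given any history, convergence to a nonzero limit has probability at least $b^{\lambda k}/2$. By Lévy's zero-one law it has probability one.

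(b) Now $S_n$ is a lazy symmetric walk. From $-j$, with $0\le j\le m$, it reaches $-m$ before $1$ with probability $(j+1)/(m+1)$. From $0$, its expected number of visits to $-j$ before reaching $1$ is $1/\pi_+$. Hence, conditionally on reaching $-m$ before $1$, the sum of the $u^{S_i}$ before that time has mean at most
$$C_1=\pi_+^{-1}\sum_{j\ge0}(j+1)u^{-j}.$$
By Markov's inequality, with probability at least $1/(2(m+1))$ the walk reaches $-m$ with this sum at most $2C_1$.

By Kolmogorov's inequality, it then stays below $-m/2$ for another $\lfloor m^2/8\rfloor$ steps with probability at least $1/2$. This adds at most $C_2=\sup_m(1+m^2/8)u^{-m/2}$ to the sum. With $C=2C_1+C_2$ we get, for every $m\ge1$,
$$P(T>m^2/8)\ge\frac1{4(m+1)} .$$

Let $t_1,t_2,\dots$ be the successive times at which $z_t\le u$, with $t_i=\infty$ after the last one. Given the history at a finite $t_i$, we have $t_{i+2}-t_i>m^2/8$ with probability at least $b^{\lambda k}/(4(m+1))$. The strong law, applied to these events for even $i$, gives
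$$\liminf_i\frac{t_{2i}}i\ge\frac{b^{\lambda k}m^2}{32(m+1)}.$$
Since $m$ is arbitrary, the times $t_i$ have density zero. Therefore $\ln\Sigma_t=\epsilon\sum_{i\le t}J_i^*+o(t)=o(t)$. ∎

We can now state the main result.

**Theorem 1** *Let $1/2\le\gamma<1$, and let Assumptions 1 and 2 hold. From every initial state, almost surely:*

*(a) if $\rho>0$, then $\displaystyle\limsup_{t\to\infty}\frac1t\ln(|X_t|+\Sigma_t)\le-\frac{\rho\ln(1/\gamma)}{250}$;*

*(b) if $\rho=0$, then $|X_t|+\Sigma_t\to0$ and $t^{-1}\ln(|X_t|+\Sigma_t)\to0$;*

*(c) if $\rho<0$, then $X_t$ converges to a point other than the optimum.*

**Proof.** By Lemmas 2 and 3, $U_t$ has drift at most $-\kappa\epsilon\rho$ in every state. Its increments are bounded, and $U_t\ge\ln((|X_t|+\Sigma_t)/2)$. The strong law for martingales gives (a).

The same lemmas verify the hypotheses of Proposition 1 with $\theta=1$ and $h=\phi$. Together with Proposition 2(b), this gives (b). Part (c) is Proposition 2(a). ∎

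## 4 PRACTICAL RELEVANCE

### 4.1 FEASIBLE PARAMETERS

Parameters for small populations were located in [4] by a numerical search, which found none with $\gamma>1/\sqrt2$. Theorem 1 settles the whole region $\nu_3\le\nu_1$ for every $\lambda\ge3$, and the answer does not depend on $\gamma\in[1/2,1)$. For example, with $\lambda=3$ and $\nu_3\le\nu_1$, Algorithm A converges to the optimum under Assumption 1 exactly when
$$6\nu_3-3\nu_3^2+\nu_3^3\ge3\nu_1+\nu_1^3 .$$

The experiments in [4] use $\nu_1=0.7$, $\nu_3=0.25$ and $\gamma=0.55$. With $\lambda=5$ we have $\rho\approx0.043$, so convergence is linear. With $\lambda=4$ we have $\rho\approx-0.107$, so the algorithm almost surely stalls away from the optimum.

Some lower bound on $\nu_1$ is necessary, and the one in Assumption 2 has the right order.

**Proposition 3** *Let $0<c<\ln2$ and $\nu_1=c/\lambda$. If $\lambda$ is large enough and $\nu_2$ is small enough (depending on $\lambda$), then $\rho>0$, yet $\Sigma_t\to\infty$ almost surely on every function $f$.*

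**Proof.** Under every ranking, $P(J=1)\ge\nu_3^\lambda$ and $P(J=-1)\le1-(1-\nu_1)^\lambda$. As $\nu_2\to0$, the difference of these bounds tends to $2(1-c/\lambda)^\lambda-1$, which is positive for large $\lambda$. Thus $\rho>0$, and $\ln\Sigma_t$ has bounded increments and uniformly positive drift. ∎

### 4.2 PROGRESS RATE

The choice $\nu_1=\nu_3$ is the discrete counterpart of log-normal self-adaptation, since mutation alone then leaves $\ln\Sigma_t$ unbiased.

**Corollary 1** *Let Assumption 1 hold, let $1/2\le\gamma<1$, and let $\nu_1=\nu_3=\nu$. Algorithm A converges linearly if and only if $\lambda\ge3$. In that case, with $M=\min\{1,\lambda\nu\}\ln(1/\gamma)$, almost surely*
$$-M\le\liminf_{t\to\infty}\frac{\ln(|X_t|+\Sigma_t)}t\le\limsup_{t\to\infty}\frac{\ln(|X_t|+\Sigma_t)}t\le-\frac M{2500}.$$

**Proof.** For $\lambda\le2$ we have $\rho=\nu_3-\nu_1$. So Proposition 2 excludes linear convergence here, and indeed whenever $\nu_3\le\nu_1$.

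For $\lambda=3$ we have $\rho=\frac32a(1-2a)\ge\lambda\nu/8$. For $\lambda\ge4$, convexity gives $\pi_-=q+o_-\le2q$, and (2) yields
$$\rho\ge\tfrac9{35}\beta\ge\tfrac9{35}(1-e^{-\lambda\nu/2})\ge\tfrac1{10}\min\{1,\lambda\nu\}.$$
The upper bound now follows from Theorem 1(a). The lower bound follows from the strong law, since $P(J=-1)\le\min\{1,\lambda\nu\}$ in every state. ∎

## 5 ASYMMETRIC FUNCTIONS

Without symmetry, an outward move can be the best of the six, and the proof of Lemma 3 no longer applies. We recover the criterion when step-length mutations are small or rare. The thresholds do not depend on $f$.

**Theorem 2** *Let $f$ be unimodal, $1/2\le\gamma<1$ and $\nu_3\le\nu_1$. There are constants $\gamma_0(\lambda,\nu_1,\nu_3)<1$ and $\nu_0(\lambda)>0$ with the following property. Suppose that either*

*(A) $\lambda\ge2$ and $\gamma\ge\gamma_0$, or*

*(B) $\lambda\ge3$ and $\nu_1\le\nu_0$.*

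*Then $X_t\to0$ almost surely if and only if $\rho\ge0$, and the convergence is linear if and only if $\rho>0$.*

**Proof.** By Proposition 2, it suffices to assume $\rho\ge0$ and to verify the hypotheses of Proposition 1. We take
$$\Psi_t=\Sigma_t^\theta(L+z_t),\qquad w=u^\theta,\qquad L=\frac1{c\ln w},$$
where $w\in(1,u]$ and $c\in(0,2\lambda b]$ are chosen below. The inequalities $o_-\ge2o_+$ and $y\ge q$ hold for all $\lambda\ge2$ when $a\le b$, with the same proofs as in Lemma 1(a). In particular $\rho_1>0$.

*States with $z>u$.* Here
$$E_t\Psi_{t+1}/\Sigma_t^\theta=z\,Ed^{\theta-1}+L\,Ed^\theta-E[s\,d^\theta].$$
We have $Ed^\theta\ge1$ by Jensen's inequality, and $E[d^\theta;s=-1]\le p$. Hence $E[s\,d^\theta]\ge1-2p$. Also,
$$Ed^{\theta-1}-1=\Big(\frac uw-1\Big)\Big(\pi_--\frac wu\pi_+\Big),\qquad Ed^\theta-1\le(w\pi_+-\pi_-)\ln w .$$
So hypothesis (i) holds provided that
$$u\pi_-\le w\pi_+\qquad\text{and}\qquad w\pi_+-\pi_-\le(1-2p)c. \tag{5}$$

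*States with $z\le u$.* We have
$$\ln\frac{\Psi_{t+1}}{\Psi_t}\le J\ln w+\frac{z'-z}{L+z},\qquad z'\le|z-s|+2(u-1)\mathbf 1\{d\ne1\}.$$
Moreover $P(d\ne1)\le4\lambda b$ and $|z'-z|\le3$. Therefore
$$\frac{E_t\ln(\Psi_{t+1}/\Psi_t)}{\ln w}\le H+O\big(b^2(u-1)\big), \tag{6}$$
where
$$H=EJ+c\big(1-2\min\{z,1\}\,P(s=1)\big).$$
Here and below, implied constants depend only on $\lambda$.

By unimodality, each initial segment of the ranking consists of consecutive candidate points on the line. This leaves four cases.

1. *The best move has $d=\gamma$.* Each direction is ranked in the order $\gamma,1,u$. The other move with $d=\gamma$ is preceded by total probability at most $1/2$. One move with $d=u$ is last, and the other is preceded by total probability at least $\frac12-a$. Hence $EJ\le-\rho_0$ and $H\le c-\rho_0$.

2. *The best move is $I_u$.* Then $z>1$ and the ranking is $R_{\rm lin}$, so $H=\rho-(1-2p)c$.

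3. *The best move is $I_1$, and $I_u$ is second.* Then $z>\gamma$ and $P(s=1)=1-p$. By the exchange rule, $EJ\le\rho$.

4. *The best move is $I_1$, and $I_u$ is third or later.* Then $z>\gamma$, and $EJ\le-\rho_1$ by the exchange rule. Since $a<1/4$, we have $P(s=1)\ge1-(\frac12+a)^\lambda+a^\lambda\ge\frac12$.

*Choice of parameters under (A).* We first show that $\rho<(1-2p)\rho_0$. By monotonicity in $b$ we may take $b=a$. The inequality then reads
$$\frac{\beta-q}{1-p}<\frac{o_--o_+}p .$$
The left side is the expected largest exponent among the inward offspring, given that there is at least one. Because $\nu_1=\nu_3$, the right side is the expected largest exponent among $\lambda$ offspring. For $\lambda\ge2$ the latter is strictly greater.

Take $w=u$, and fix $c$ with $\rho/(1-2p)<c<\rho_0$. Note that $\rho_0\le2\lambda b$. Then (5) holds for $\gamma$ near $1$. As $\gamma\to1$, the bounds on $H$ in the four cases tend to
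$$c-\rho_0,\qquad \rho-(1-2p)c,\qquad \rho-(1-2p)c,\qquad -\rho_1 .$$
All are negative, and the error term in (6) tends to zero. So hypothesis (ii) holds for $\gamma$ near $1$.

*Choice of parameters under (B).* Let $b\to0$. Uniformly in $a\le b$,
$$\pi_+\le\lambda b+O(b^2),\qquad \pi_-=4p\lambda b+O(b^2),\qquad \rho_0\ge\lambda b-O(b^2).$$
Take
$$c=(1-p)\lambda b,\qquad w=\min\{u,\ (1+p)\lambda b/\pi_+\}.$$
For small $b$ we have $w>1$. The first part of (5) holds because $\pi_-\le\pi_+$ and $u\pi_-\le8p\lambda b+O(b^2)$, with $8p\le1$. The second part holds because
$$w\pi_+-\pi_-\le(1-3p)\lambda b+O(b^2),\qquad (1-2p)c=(1-3p+2p^2)\lambda b .$$

In cases 1 and 2, the expansions give $H\le-p\lambda b+O(b^2)$. In cases 3 and 4, $EJ$ is largest when $I_u$ is second, so
$$EJ\le2p\lambda a-4p\lambda b+O(b^2)\le-2p\lambda b+O(b^2).$$
In these cases $z>\gamma\ge1/2$ and $P(s=1)\ge1-p-O(b)$, so the factor multiplying $c$ in $H$ is at most $p+O(b)$. Again $H\le-p\lambda b+O(b^2)$.

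All these estimates are uniform in $u\in(1,2]$. Hence (i) and (ii) hold once $b$ is below a threshold that depends only on $\lambda$. ∎

In particular, there is an absolute $\nu_0>0$ such that three offspring with $\nu_1=\nu_3\le\nu_0$ give linear convergence on every unimodal function, for every $\gamma\in[1/2,1)$.

## 6 DISCUSSION

The inequality $\rho\ge0$ entered [4] as a technical assumption. Proposition 2 shows that it is necessary on every unimodal function. Theorems 1 and 2 show that, in the stated ranges of parameters, it is also sufficient, even for populations too small to enumerate the six moves. The proofs do not need the best move to be selected with high probability. They weigh the cost of each poor move against the contraction that selection produces near the optimum.

Several questions remain open. We have not classified the parameters with $\rho\ge0$ and $\nu_1<\min\{\nu_3,3/\lambda\}$, where Proposition 3 shows that divergence can occur. We do not know whether Theorem 2 holds under Assumption 2 alone. The constant $250$ has not been optimized, and in the linear case we have not shown that $t^{-1}\ln\Sigma_t$ has a limit. Finally, our case analysis relies on the ordering of points on a line, so higher dimensions will need a different way to control the ranking.
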